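\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Tsel}{T_{\text{sel}}}
\newcommand{\Tr}{T_{\text{renorm}}}
\newcommand{\Tl}{T_{\text{learn}}}
\newcommand{\disc}{\mathrm{disc}_M}
\newcommand{\Disc}{\mathrm{Disc}_M}
\newcommand{\PJ}{\mathcal{P}_J}
\newcommand{\Obj}{\mathcal{O}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{A Short Proof that Chemical Reaction Networks Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the oracle inequality of Jaffard and Sbalzarini for a chemical reaction network that learns a classification task. The original proof shows that the network approximates a discrete expert-aggregation algorithm and then transfers that algorithm's regret bound. Ours needs neither the algorithm nor its bound. The relative concentrations of the gain-function species solve a replicator equation exactly, and the weights trail them by at most twice the distance they can travel in one round. These two facts give the inequality under the same assumptions and with a smaller error term. They also give the asymptotic weights.
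\end{abstract}

\section{Introduction}

A cell that adapts to its surroundings has to do its computing with molecules. Chemical reaction networks (CRNs) are expressive enough for this purpose: they are Turing complete under mass-action kinetics \citep{fages}, and chemical neurons and perceptrons have been designed \citep{hjelmfelt,banda}. Proving that a given CRN learns is a separate matter. A simple proof is useful here, because it shows which properties of the reactions are responsible.

\citet{js} obtained such a guarantee for a CRN without hidden layers, after similar results for spiking neural networks \citep{han,chani}. Their main theorem is an oracle inequality: during training, the CRN separates the classes almost as well as the best constant weights chosen in hindsight. Their proof, the only one we know, goes through the discrete exponentially weighted average (EWA) algorithm. One induction compares the chemical weights with those of EWA, and a second compares the outputs. The regret bound of EWA, which rests on Hoeffding's lemma \citep{cbl}, is then quoted and transferred to a second, idealized sequence of gains.

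Here, we compare the weights with a quantity already present in the reactor, the vector $p(t)$ of relative concentrations of the gain-function species. These species are autocatalytic, so $p$ solves a replicator equation \citep{taylor,schuster}. Its regret bound amounts to the statement that a fraction is at most $1$. The same equation shows that $p$ moves slowly. As each renormalization at least halves the distance from the normalized weights to $p$, the weights never fall far behind.

The continuous-time view of exponential weights, and its use in deriving discrete-time bounds, are due to \citet{sorin} and were extended by \citet{kwon}. The one-line regret computation for the replicator equation is also known; see, for instance, \citet[Appendix C]{engel}. The passage from single classes to the whole network follows \citet{han} and \citet{js}. Our contribution is to apply the continuous-time argument to the chemistry itself, where a single lag estimate covers both the discreteness of the rounds and the incomplete renormalization.

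We obtain the following results. First, we bound the regret of each output species (Proposition~\ref{prop reg}). Second, we deduce the oracle inequality (Theorem~\ref{th oracle}). Its whole proof is in Appendices~\ref{app prelim}--\ref{app oracle} and quotes no outside result. Third, as a complement, we recover the two other theorems of \citet{js}, on the asymptotic weights and on the classes they recognize (Theorems~\ref{th lim} and~\ref{th equiv}).

\section{Problem setting}

The setting is that of \citet{js}. We write $[M]=\{1,\dots,M\}$, $\langle\cdot\rangle$ for an arithmetic mean, and $\PJ$ for the probability vectors indexed by a finite set $J$.

The network sees $M$ training samples in turn. Sample $m$ has a class $k_m$ in a finite set $K$ with $\abs{K}\geq 2$, and $M^k\geq 1$ samples have class $k$. Samples act through the nonnegative concentrations $(x^i)_{i\in I}$ of catalytic input species, which are continuous on each interval where they take part in reactions. The \emph{flux} of a subset $j\subset I$ is $\Phi^j:=\prod_{i\in j}x^i$. Each class $k$ has an output species $X^k$, and the network answers with the class whose output is most abundant.

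\section{Description of the chemical reaction network}

We specify the CRN by its rate equations. The rate constants $a_1,a_2,b_1,b_2$, the catalyst concentrations $a_0,s_0$, and the initial concentration $h_0$ are positive. We set $\beta:=b_1/b_2$.

\subsection{Selection phase}

Fix a depth $n$. For each $j\subset I$ of size $n$, a weight species $W^j$ starts at concentration zero and is produced at rate $f(\Phi^j)$ during $[0,\Tsel]$, where $f$ is a bounded, continuous, nonnegative threshold function. Let $J$, assumed nonempty, be the collection of sets $j$ for which some $W^j$ is produced, and let $N:=\abs{J}$. (The source calls this collection $\bar J_n$.)

We denote the concentration of $W^j$ by $v^j$. For $j\in J$, it is then renormalized for a duration $\Tr$ according to
\begin{equation}\label{eq v}
\dot v^j=-b_2a_0\,(v^j-\beta).
\end{equation}
It stays constant afterwards, and $v^j$ without a time argument means this final value.

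\subsection{Learning phase}\label{sec learning}

Round $m\in[M]$ consists of a \emph{presentation} $[T^0_m,T^1_m]$ of length $\Tl$, followed by a \emph{pause} $[T^1_m,T^2_m]$ of length $\Tr$, with $T^0_{m+1}=T^2_m$. Class $k$ has an output concentration $x^k$, output weights $w^k=(w^{j\to k})_{j\in J}$, and gain-function concentrations $(h^{j\to k})_{j\in J}$. At time $T^0_1$, we have $x^k=0$, $w^{j\to k}=\beta/N$, and $h^{j\to k}=h_0$. Define
\[
u^j(t):=v^j\Phi^j(t),\qquad
\sigma^k_m:=
\begin{cases}
1/M^{k} & \text{if } k_m=k,\\
-1/\big((\abs{K}-1)M^{k_m}\big) & \text{if } k_m\neq k.
\end{cases}
\]
Let $u:=(u^j)_{j\in J}$, and let $\eta$ be the learning rate. During presentation $m$, the weights $w^k$ are constant, and
\begin{equation}\label{eq pres}
\dot x^k=a_1\,w^k\cdot u,\qquad
\dot h^{j\to k}=\eta M\big(\sigma^k_m u^j+\abs{\sigma^k_m}s_0\big)\,h^{j\to k}.
\end{equation}
During a pause, the $h^{j\to k}$ are constant, and
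\begin{equation}\label{eq pause}
\dot x^k=-a_2x^k,\qquad
\dot w^{j\to k}=b_1h^{j\to k}-b_2\,w^{j\to k}\sum_{j'\in J}h^{j'\to k}.
\end{equation}

One index needs a comment. For $k\neq k_m$, the reaction list of \citet{js} prints a rate constant with $M^k$ in place of $M^{k_m}$. Their definition of the gains and their regret computation use $M^{k_m}$, as Eq.~\eqref{eq pres} does. The two readings agree for classes of equal size. For unequal sizes the oracle inequality can fail with $M^k$ (Appendix~\ref{app index}), so we treat that index as a misprint.

\section{Performance measures}

As in the source's proofs, means over several indices are nested, so every class counts equally.

\begin{definition}[Species and network discrepancies]\label{def disc}
With $y^k_m:=x^k(T^1_m)$, let
\begin{align*}
\disc^k&:=\langle y^k_m\rangle_{m:\,k_m=k}-\big\langle\langle y^k_m\rangle_{m:\,k_m=k'}\big\rangle_{k'\neq k}=\sum_{m=1}^M\sigma^k_m\,y^k_m,\\
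\Disc&:=\Big\langle\big\langle\langle y^{k'}_m-y^k_m\rangle_{m:\,k_m=k'}\big\rangle_{k\neq k'}\Big\rangle_{k'\in K}.
\end{align*}
For constant weights $q^K=(q^k)_{k\in K}\in(\beta\PJ)^{\abs{K}}$, the same formulas define $\disc^k(q^k)$ and $\Disc(q^K)$, now with $y^k_m:=a_1\beta\int_{T^0_m}^{T^1_m}\sum_{j\in J}q^{j\to k}\Phi^j(t)\,\mathrm{d}t$.
\end{definition}

The first quantity is local: it measures how strongly $X^k$ prefers its own class. The second is global: it is the mean margin of the correct output over the others. For a function $z$ of time, we write
\[
\Lambda^k[z]:=\sum_{m=1}^M\sigma^k_m\int_{T^0_m}^{T^1_m}z(t)\,\mathrm{d}t,
\]
and we call $F^{j\to k}:=\Lambda^k[\Phi^j]$ the \emph{flux discrepancy}. Thus $\disc^k(q^k)=a_1\beta\sum_j q^{j\to k}F^{j\to k}$.

\section{Theoretical results}

We work under the two hypotheses of the original oracle inequality.

\begin{assumption}[Bounded flux]\label{as flux}
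There is a constant $\alpha>0$ with $2\beta\alpha<s_0$ such that $\Phi^j\leq\alpha$ throughout the learning phase, for all $j\in J$.
\end{assumption}

\begin{assumption}[$\xi$-balanced]\label{as xi}
There is a constant $\xi>0$ with $M^k\geq\xi M$ for all $k\in K$.
\end{assumption}

We also keep the original learning rate $\eta$ and the original lower bound $T_\star$ on $\Tr$:
\begin{equation}\label{eq param}
\gamma:=\sqrt{\frac{2\ln N}{M}},\qquad
\eta:=\frac{\xi\gamma}{s_0\Tl},\qquad
T_\star:=\max\Big\{\frac{\ln D}{b_2a_0},\,\frac{\ln 2}{b_2h_0},\,\frac{\ln 2}{a_2}\Big\},
\end{equation}
where $D:=\max\{1,\norm{f}_\infty\Tsel/\beta\}$. Finally, let $B:=a_1\beta s_0\Tl$.

\subsection{Average learning}

We begin with the guarantee for one class.

\begin{proposition}[Regret bound of species $X^k$]\label{prop reg}
Suppose that Assumptions~\ref{as flux} and~\ref{as xi} hold, that $\eta$ is given by Eq.~\eqref{eq param}, and that $\Tr\geq T_\star$. Then $\disc^k\geq\disc^k(q^k)-\varepsilon$ for all $k\in K$ and $q^k\in\beta\PJ$, where
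\[
\varepsilon:=B\Big(\frac{1}{\xi}\sqrt{\frac{2\ln N}{M}}+\frac D2\,\e^{-b_2a_0\Tr}+2\,\e^{-a_2\Tr}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app reg}. The three terms are the costs of learning from finitely many samples, of unequal input weights, and of output left over from earlier rounds. Averaging over the classes gives the main theorem.

\begin{theorem}[Oracle inequality]\label{th oracle}
Under the hypotheses of Proposition~\ref{prop reg},
\[
\Disc\geq\max_{q^K\in(\beta\PJ)^{\abs{K}}}\Disc(q^K)-\varepsilon.
\]
In particular, for $\Tr\geq C_6$ the inequality holds with $\varepsilon$ replaced by
\[
C_7\big(N\e^{-C_8\Tr}+(\ln N)^{1/2}M^{-1/2}\big),
\]
where $C_6:=T_\star$, $C_7:=B\max\{\sqrt2/\xi,\,2+D/2\}$, and $C_8:=\min\{b_2a_0,a_2\}$ do not depend on $\abs{I}$, $N$, $\abs{K}$, $\Tr$, or $M$.
\end{theorem}

The proof is in Appendix~\ref{app oracle}. The second statement is Theorem~14 of \citet{js}. The first is stronger, since its exponential terms carry no factor $N$. Hence the pause length that guarantees a given accuracy does not grow with the size of the network.

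\subsection{Asymptotic analysis}

The results of this subsection are not needed for the oracle inequality. Let $J^k:=\arg\max_{j\in J}F^{j\to k}$, and let $\bar w^k$ be $\beta$ times the uniform distribution on $J^k$. Let $\Delta^k:=\max_{j\in J}F^{j\to k}-\max_{j\in J\setminus J^k}F^{j\to k}$, with $\Delta^k:=\infty$ if $J^k=J$.

\begin{theorem}[Asymptotic output weights]\label{th lim}
Under the hypotheses of Proposition~\ref{prop reg}, if $N\geq 2$, then for every $k\in K$,
\[
\norm{w^k(T^2_M)-\bar w^k}_1\leq\beta\Big(\gamma\,\e^{-b_2h_0\Tr}+\frac{\xi D}{2}\,\gamma M\,\e^{-b_2a_0\Tr}+2N\e^{-\eta M\beta\Delta^k}\Big).
\]
If $N=1$, then $w^k$ is constant and equal to $\bar w^k$.
\end{theorem}

Call the samples \emph{repetitive} if they consist of equally many copies of each type in a finite set $\Obj$. A type $o$ fixes the class and the integrated fluxes $\int_o\Phi^j$, so the classes partition $\Obj$ and $F^{j\to k}$ does not depend on $M$. Since $\gamma M=\sqrt{2M\ln N}$ and $\norm{\cdot}_2\leq\norm{\cdot}_1$, the bound then gives Theorem~15 of \citet{js}. As in their proof, the last exponent is proportional to the gap $\Delta^k$. Their Theorem~18 says when the limit classifies every type correctly.

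\begin{theorem}[Learnable classes]\label{th equiv}
Suppose that the samples are repetitive, that $\int_o\Phi^j\in\{0,\phi\}$ for a fixed $\phi>0$, and that the sets $\Obj^j:=\{o:\int_o\Phi^j=\phi\}$, $j\in J$, have equal size. Call $q^K\in(\beta\PJ)^{\abs{K}}$ optimal if $\sum_jq^{j\to k}\int_o\Phi^j>0$ exactly when $o\in k$. The following are equivalent: (i) every class is a union of sets $\Obj^j$; (ii) some family is optimal; (iii) the family $(\bar w^k)_{k\in K}$ is optimal.
\end{theorem}

Both theorems are proved in Appendix~\ref{app lim}. The second does not involve the dynamics, and our proof of it only condenses theirs.

\subsection{What each network component contributes}

Each module enters the proof through one property. Autocatalysis of the gain-function species produces the replicator equation, and this is where the learning takes place. The catalyst term $s_0$ cancels from that equation. It prevents the $h^{j\to k}$ from decreasing, which keeps the renormalization fast. The renormalization of the output weights only has to halve their lag in each pause. It need not come close to equilibrium, and accordingly its rate does not appear in $\varepsilon$. The decay of the outputs limits what one round passes on to the next.

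\section{Conclusion}

We derived the oracle inequality from the replicator equation and from one elementary fact: a quantity that repeatedly gains at most $c$ and is then halved never exceeds $2c$. The argument thus rests on two features of the network, slow autocatalytic competition and a readout that relaxes toward the competitors' proportions. These features may be a useful guide when looking for learning in other reaction networks.

\appendix

\section{Proofs}

\subsection{Preliminary lemmas}\label{app prelim}

\begin{lemma}[Replicator equation]\label{lem rep}
Let positive functions $(h^j)_{j\in J}$ satisfy $\dot h^j=g^j(t)h^j$ with $g^j$ continuous, and let $p^j:=h^j/\sum_{j'}h^{j'}$. Then, for every real $c$,
\[
\frac{\mathrm{d}}{\mathrm{d}t}\ln p^j=g^j-p\cdot g
\qquad\text{and}\qquad
\norm{\dot p}_1\leq\max_j\abs{g^j-c}.
\]
\end{lemma}

\begin{proof}
Differentiating $\ln h^j-\ln\sum_{j'}h^{j'}$ gives the identity. Hence $\norm{\dot p}_1=\sum_jp^j\abs{g^j-p\cdot g}$. This is at most the standard deviation of $g$ under $p$, which is at most $(\sum_jp^j(g^j-c)^2)^{1/2}$.
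\end{proof}

\begin{lemma}[Add and halve]\label{lem half}
Let $c\geq0$ and $0\leq\lambda\leq 1/2$. Suppose that a nonnegative quantity starts at $0$, rises by at most $c$ within each presentation, and is multiplied by at most $\lambda$ over each pause. Then it is at most $2c$ during every presentation, and at most $2c\lambda$ at the end of every pause.
\end{lemma}

\begin{proof}
If it is at most $c$ when a round begins, then it is at most $2c$ during the presentation and at most $2c\lambda\leq c$ when the round ends.
\end{proof}

\subsection{Proof of Proposition~\ref{prop reg}}\label{app reg}

Fix $k$ and drop it from $x,w,h,\sigma,\Lambda,F$. We have $M\abs{\sigma_m}\leq1/\xi$. The positive $\sigma_m$ sum to $1$ and the negative ones sum to $-1$, so
\begin{equation}\label{eq osc}
\Big|\sum_m\sigma_mz_m\Big|\leq c\quad\text{whenever all $z_m$ lie in an interval of length $c$.}
\end{equation}
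In particular, $\abs{F^j}\leq\alpha\Tl\leq s_0\Tl/(2\beta)$. Both $v^j(\Tsel)$ and $\beta$ lie in $[0,\beta D]$, so Eq.~\eqref{eq v} gives $\abs{v^j-\beta}\leq\beta D\e^{-b_2a_0\Tr}\leq\beta$. Therefore
\begin{equation}\label{eq sel}
0\leq u^j\leq s_0
\qquad\text{and}\qquad
\abs{(\beta-v^j)F^j}\leq s_0\Tl\,\frac D2\,\e^{-b_2a_0\Tr}.
\end{equation}

\paragraph{The fractions have small regret.}
Let $p^j:=h^j/\sum_{j'}h^{j'}$. It starts at $1/N$ and is constant during pauses. During presentation $m$, Lemma~\ref{lem rep} and Eq.~\eqref{eq pres} give $\frac{\mathrm{d}}{\mathrm{d}t}\ln p^j=\eta M\sigma_m(u^j-p\cdot u)$. For $N\geq2$, we integrate over all rounds and use $p^j\leq 1$:
\begin{equation}\label{eq regret}
\Lambda[u^j-p\cdot u]=\frac{\ln\big(Np^j(T^2_M)\big)}{\eta M}\leq\frac{\ln N}{\eta M}=s_0\Tl\,\frac{\gamma}{2\xi}.
\end{equation}
For $N=1$, the first and last expressions are both $0$.

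\paragraph{The weights follow the fractions.}
The lag $\norm{w-\beta p}_1$ starts at $0$. During a presentation, $w$ is constant, and the growth rates $\dot h^j/h^j$ lie in an interval of length $\eta s_0/\xi=\gamma/\Tl$. Lemma~\ref{lem rep}, with $c$ the midpoint, gives $\norm{\dot p}_1\leq\gamma/(2\Tl)$. So the lag rises by at most $\beta\gamma/2$.

During a pause, Eq.~\eqref{eq pause} reads
\[
\dot w=-b_2Z\,(w-\beta p),\qquad Z:=\sum_jh^j,
\]
with $Z$ and $p$ constant. Here $Z\geq h_0$, because $0\leq u^j\leq s_0$ makes every $h^j$ nondecreasing. Thus $w$ moves along a segment toward $\beta p$, so it stays in $\beta\PJ$, and the lag is multiplied by at most $\e^{-b_2h_0\Tr}\leq1/2$. By Lemma~\ref{lem half}, the lag is at most $\beta\gamma$ during all presentations.

The coordinates of $\beta p-w$ sum to zero, and $\abs{u^j-s_0/2}\leq s_0/2$. Hence $\abs{(\beta p-w)\cdot u}\leq\beta\gamma s_0/2$, and Eq.~\eqref{eq osc} yields
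\begin{equation}\label{eq lag}
\Lambda[(\beta p-w)\cdot u]\leq\beta s_0\Tl\,\gamma.
\end{equation}

\paragraph{Little output is left over.}
Since $0\leq w\cdot u\leq\beta s_0$, the output $x$ rises by at most $B$ in a presentation. A pause multiplies it by $\e^{-a_2\Tr}\leq1/2$. By Lemma~\ref{lem half},
\begin{equation}\label{eq left}
0\leq x(T^0_m)\leq2B\e^{-a_2\Tr}\qquad\text{for all } m.
\end{equation}

\paragraph{Adding up.}
Choose $j$ maximizing $F^j$, so that $\disc^k(q^k)\leq a_1\beta^2F^j$. By Eq.~\eqref{eq pres}, $\disc^k=a_1\Lambda[w\cdot u]+\sum_m\sigma_mx(T^0_m)$. Since $\Lambda[u^j]=v^jF^j$, we have
\begin{align*}
a_1\beta^2F^j-\disc^k
&=a_1\beta(\beta-v^j)F^j+a_1\beta\,\Lambda[u^j-p\cdot u]\\
&\qquad+a_1\Lambda[(\beta p-w)\cdot u]-\sum_m\sigma_mx(T^0_m)\\
&\leq B\Big(\frac D2\,\e^{-b_2a_0\Tr}+\frac{\gamma}{2\xi}+\gamma+2\e^{-a_2\Tr}\Big).
\end{align*}
The four terms are bounded, in order, by \eqref{eq sel}, \eqref{eq regret}, \eqref{eq lag}, and \eqref{eq left} with \eqref{eq osc}. Finally, $\xi\leq1/\abs{K}\leq1/2$ gives $\gamma\leq\gamma/(2\xi)$, so the right-hand side is at most $\varepsilon$. \qed

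\subsection{Proof of Theorem~\ref{th oracle}}\label{app oracle}

In Definition~\ref{def disc}, the coefficient of $y^k_m$ in $\Disc$ is $\sigma^k_m/\abs{K}$. Hence $\Disc=\langle\disc^k\rangle_{k\in K}$ and $\Disc(q^K)=\langle\disc^k(q^k)\rangle_{k\in K}$. Averaging Proposition~\ref{prop reg} over $k$ proves the first statement. The second follows because $N\geq1$. \qed

\section{Complements}

\subsection{Proofs of Theorems~\ref{th lim} and~\ref{th equiv}}\label{app lim}

\begin{proof}[Proof of Theorem~\ref{th lim}]
We keep the notation of Appendix~\ref{app reg}. If $N=1$, then $\beta\PJ$ is a single point, so let $N\geq2$. Lemma~\ref{lem half}, applied to the lag as above, gives
\[
\norm{w(T^2_M)-\beta p(T^2_M)}_1\leq\beta\gamma\,\e^{-b_2h_0\Tr}.
\]
For $s\in[0,1]$, let $\pi(s)\in\PJ$ have coordinates proportional to $\exp\big(\eta M(\beta+s(v^j-\beta))F^j\big)$. The first equality in Eq.~\eqref{eq regret} shows that $\pi(1)=p(T^2_M)$. Lemma~\ref{lem rep} with $c=0$ and Eq.~\eqref{eq sel} give
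\[
\norm{\pi(1)-\pi(0)}_1\leq\eta M\max_j\abs{(v^j-\beta)F^j}\leq\frac{\xi D}{2}\,\gamma M\,\e^{-b_2a_0\Tr}.
\]
The vector $\pi(0)$ is constant on $J^k$, so
\[
\norm{\pi(0)-\bar w^k/\beta}_1=2\sum_{j\notin J^k}\pi^j(0)\leq2N\e^{-\eta M\beta\Delta^k}.
\]
The triangle inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th equiv}]
A family $q^K$ is optimal exactly when each class $k$ is the union of the $\Obj^j$ with $q^{j\to k}>0$. Thus (iii) implies (ii), and (ii) implies (i). Let $r$ be the common size of the $\Obj^j$. Then
\[
F^{j\to k}=\phi\,\frac{\abs{\Obj^j\cap k}}{\abs{k}}-\phi\,\Big\langle\frac{\abs{\Obj^j\cap k'}}{\abs{k'}}\Big\rangle_{k'\neq k}\leq\frac{\phi r}{\abs{k}},
\]
with equality exactly when $\Obj^j\subset k$. Under (i), such sets $\Obj^j$ exist and cover $k$. So $J^k=\{j:\Obj^j\subset k\}$, and (iii) follows.
\end{proof}

\subsection{Details on the misprinted index}\label{app index}

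We show that the reading adopted in Section~\ref{sec learning} is needed. Take $K=\{1,2\}$, $n=1$, and $J=\{j,j'\}$. Let the labels repeat the block $1,2,2,2$, so that $\xi=1/4$. During learning, let $\Phi^{j'}=0$, and let $\Phi^j$ equal $\alpha$ on class $1$ and $\alpha/2$ on class $2$. Then $F^{j\to1}=-F^{j\to2}=\alpha\Tl/2$ and $F^{j'\to k}=0$, so $\max_{q^K}\Disc(q^K)=a_1\beta^2\alpha\Tl/4$.

Now use $M^k$ in place of $M^{k_m}$ in the rate equation \eqref{eq pres} for $h^{j\to k}$. Each block changes $\ln(h^{j\to k}/h^{j'\to k})$ by $-2\eta v^j\alpha\Tl$ for $k=1$, and by $\frac23\eta v^j\alpha\Tl$ for $k=2$. Let first $\Tr\to\infty$. Then $v^j\to\beta$, and the lag and the leftover output vanish at the start of each round. Next let $M\to\infty$. Since $\eta$ has order $M^{-1/2}$, the weights of class $1$ concentrate on $j'$ and those of class $2$ on $j$, uniformly over rounds $m\geq M^{3/4}$. Hence $\Disc\to-a_1\beta^2\alpha\Tl/4$, while the error term of the oracle inequality tends to $0$.

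\end{document}
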